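# The Sample Cost of Undoing Post-treatment Selection with Latent Confounders from Interventional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbation screens record only the cells that survive a filter applied after the intervention. Recent work shows that such post-treatment selection leaves traces in interventional distributions. We ask how many cells it takes to detect the filter and undo it, when at most $k$ of the $N$ variables can be perturbed in one cell. We allow arbitrary latent confounding and an unknown causal order, and we do not assume faithfulness. For binary variables and log-linear filters, the minimax size of a screen designed in advance is
$$\exp\Big(\Theta\big(N/k+\sqrt{N\log(N/k)}\,\big)\Big)$$
for all $k\le\rho N$, where $\rho<1$ is any constant. Thus perturbing 99% of the variables in every cell still requires $e^{\Theta(\sqrt N)}$ cells, although polynomially many suffice if the order is known. The term $N/k$ persists under adaptive designs and a known order. For arbitrary positive filters and $k\ge2$, we prove that the condition number of undoing the selection is $\exp(\Theta(N/k))$. The lower bounds come from models in which downstream variables offset the effect of a perturbation on survival. The optimal sample exponent is attained by weights that restore the balance of the randomization.

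## 1 Introduction

Interventional causal discovery learns causal relations by comparing a system across experiments (Spirtes et al., 2000; Pearl, 2009). Luo et al. (2025) pointed out that samples are often filtered after the intervention, as in the quality control of single-cell screens (Norman et al., 2019). This *post-treatment selection* can imitate a causal response. They characterized the resulting conditional independence (CI) patterns and proposed the algorithm $\mathcal F$-FCI to read them.

These guarantees, and later ones, concern exact distributions or asymptotically valid tests. They do not say how large a screen must be. Nor do they say what is gained by perturbing many variables in one cell, which current technology permits (Yao et al., 2024). The issue is particular to selection after treatment. A perturbation affects survival both directly and through its descendants, and the descendants are seen only in the survivors. Each part of the filter must therefore be inferred through the parts downstream of it.

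In this paper, we determine how quickly errors accumulate along this chain, and how much larger perturbations help.

**Contributions.** First, we find the minimax cost of detecting and of undoing a log-linear filter, up to a constant factor in the exponent (Theorem 1). Second, we show that its first term survives adaptivity and a known causal order, whereas its second term is due to the unknown order (Theorem 2). Third, for filters with arbitrary interactions, we determine the exponent of the condition number (Theorem 3). Fourth, we give an estimator that attains the optimal sample exponent without learning a graph (Theorem 4).

## 2 Preliminaries and motivation

We first fix the model (§2.1) and then explain what existing guarantees leave open (§2.2). Appendix C reviews further related work.

### 2.1 Causal model with latent confounders and post-treatment selection

The observed variables are $X=(X_1,\dots,X_N)\in\{-1,1\}^N$. A *model* $M$ consists of a causal order on $[N]$, a latent variable $\xi$ with any distribution, and equations
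$$X_j=f_j(X_{\text{before }j},\xi).$$
Every mechanism may read $\xi$, so confounding is unrestricted. A hard intervention $(I,x_I)$ replaces the equations of the targets $I\subseteq[N]$ by $X_I=x_I$.

A *filter* is a function $s:\{-1,1\}^N\to(0,1]$. After $X$ is generated, the cell is retained ($S=1$) with probability $s(X)$. As in Luo et al. (2025), the filter reads only observed variables and is the same in all experiments.

### 2.2 Limitations of existing guarantees

$\mathcal F$-FCI is analyzed under faithfulness, with an oracle for CI tests. Hou et al. (2026) recover a maximal ancestral graph from single-target interventions with an optimal $O(N^2)$ tests. Their error control is asymptotic and requires sufficient power in a first stage. Carey et al. (2025) characterize the structures that are distinguishable in principle, when the temporal order is known and all variables can be manipulated together.

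These results concern graphs. To correct a screen one needs the filter itself, since weighting the retained cells by $1/s$ restores the unselected distribution in every experiment.

## 3 New formulation: selection meets a finite budget

We formalize screens (§3.1), show how a filter can hide from them (§3.2), and state the resulting costs (§3.3). All proofs are in Appendix B.

### 3.1 Modeling a screen

**Definition 1 (Screen).** A *trial* applies an intervention $(I,x_I)$ with $|I|\le k$ to a fresh cell. Its outcome is $X$ if the cell is retained, and the symbol "lost" otherwise. A *screen* of size $n$ consists of $n$ trials. It is *fixed* if all interventions are chosen, possibly at random, before any outcome is seen. It is *adaptive* if they may depend on earlier outcomes.

**Definition 2 (Detection and recovery).** A *log-linear filter* is
$$s_\theta(x)=e^{\theta\cdot x-1},\qquad\|\theta\|_1\le1 .$$
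*Detection* means deciding between $\theta=0$ and $\|\theta\|_1\ge1/2$. *Recovery* means returning $\hat\theta$ with $\|\hat\theta-\theta\|_1\le1/5$. Each must succeed with probability at least $3/4$ for every model and every admissible $\theta$. We write $n_{\rm det}(N,k)$ and $n_{\rm rec}(N,k)$ for the least sizes of fixed screens that permit these tasks.

Recovery implies detection, and it determines every weight $1/s(x)$ within a factor $e^{\pm1/5}$. Every cell survives with probability at least $e^{-2}$, so the costs below are not caused by a shortage of survivors.

### 3.2 Characterizing how a filter hides

In the following models, an intervention that overrides the natural value of a variable creates a *debt*. Later variables repay it by shifting their means.

**Definition 3 (Compensating pair).** Fix $\gamma\in(0,1/4]$ and let $\beta_j=\gamma(1+\gamma)^{-j}$, so that $\|\beta\|_1=1-(1+\gamma)^{-N}$. Start with debt $y_0=0$. For $j=1,\dots,N$:

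1. Put $a_j=-\tfrac12\operatorname{sgn}(y_{j-1})$, where $\operatorname{sgn}0=0$. Let $\nu_j$ be the distribution on $\{-1,1\}$ with $\sum_u\nu_j(u)e^{\beta_ju}=e^{\beta_ja_j}$. Let $\nu'_j(u)=\nu_j(u)e^{\beta_j(u-a_j)}$.
2. Draw the natural value $U_j$ from $\nu_j$ in model $M$, and from $\nu_j'$ in model $M'$. Set $X_j=U_j$ unless $j$ is a target.
3. Put $y_j=y_{j-1}+\beta_j(a_j+X_j-U_j)$.

Model $M$ carries the filter $s_\beta$. Model $M'$ carries the constant filter $s_0$.

We use $P,\mathbb E$ for $M$ and $P',\mathbb E'$ for $M'$, before selection.

**Lemma 1 (When does a filtered system look unfiltered?).** *Both $M$ and $M'$ are models in the sense of §2.1, and $\nu_j(u),\nu_j'(u)\ge3/16$. In every trial, for every $x$ that agrees with the assigned values,*
$$P(X=x,\,S=1)=P'(X=x,\,S=1)\;\mathbb E'\big[e^{y_N}\mid X=x\big].\tag{1}$$

A screen therefore distinguishes the two systems only through the unpaid debt $y_N$.

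**Lemma 2 (How much debt is left unpaid?).**

*(a) If $\gamma=1/(4k+1)$ and $|I|\le k$, then always $|y_N|\le\frac12(1+\gamma)^{-N}$.*

*(b) For each $\rho\in(0,1)$ there are $c>0$ and $N_0$ such that the following holds for $N\ge N_0$ and $1\le k\le\rho N$. There is $\gamma\in[1/N,1/4]$ such that, for every $r\le k$, assigning uniformly random values to a uniformly random set of $r$ targets gives*
$$\mathbb E'|y_N|\le\exp\big(-c\sqrt{N\log(N/k)}\,\big).$$

The square root reflects a trade-off. While repayment keeps up, the final debt is about $e^{-\gamma N}$. To overwhelm it, a trial must hit many of about $1/\gamma$ consecutive variables. A screen that does not know the order does so with probability $(k/N)^{\Omega(1/\gamma)}$.

### 3.3 The cost of undoing selection

#### 3.3.1 Sample size for log-linear filters

**Theorem 1 (Cost of a fixed screen).** *For each $\rho\in(0,1)$ there are $c,C>0$ and $N_0$ such that, for $N\ge N_0$ and $1\le k\le\rho N$,*
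$$c\,\Phi\le\log n_{\rm det}(N,k)\le\log n_{\rm rec}(N,k)\le C\,\Phi,\qquad\Phi=\frac Nk+\sqrt{N\log\frac Nk}.$$

**Theorem 2 (Cost with a known order).** *Suppose that the causal order is known.*

*(a) If $N\ge4k+1$, every adaptive screen that permits detection has size*
$$n\ge2\Big(1+\frac1{4k+1}\Big)^{2N}\ge2e^{N/(2k+1)}.$$

*(b) For $1\le k\le N$, a fixed screen of size $\operatorname{poly}(N)\,(k+1)^{2\lceil N/k\rceil}$ permits recovery.*

**Remark 1.** The two hard systems describe different populations. Without intervention the debt stays at zero, so $\mathbb EX_j=-\tanh(\beta_j/2)$ and $\mathbb E'X_j=\tanh(\beta_j/2)$. The unselected means of $\sum_jX_j$ then differ by at least $0.99\|\beta\|_1$. Hence the lower bounds also apply to estimating this single number within $1/5$.

**Remark 2.** The lower bounds also hold when each selection variable has exactly two parents, as in the simulations of Luo et al. (2025). Add a uniform first variable $X_0$ and apply Definition 3 to the products $X_0X_j$. The filter becomes proportional to $\prod_je^{\beta_jx_0x_j}$, and the proofs apply conditionally on $X_0$.

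#### 3.3.2 Condition number for arbitrary filters

An arbitrary filter has $2^N$ parameters, so for this class we measure the amplification of errors. Let $P_I$ be the distribution of $X$ when the targets $I$ receive independent uniform values. Let $p_I\propto sP_I$ be its selected version. Write $\operatorname{osc}f=\max f-\min f$.

**Definition 4 (Condition number).** $\kappa(N,k)$ is the least $\kappa$ such that
$$\operatorname{osc}\log\frac{s}{s'}\le\kappa\,\max_{|I|\le k}\operatorname{osc}\log\frac{p_I}{p_I'}$$
for all filters $s,s'$ and all models $M,M'$ whose distributions $P_I,P_I'$ are positive. The two models may have different causal orders.

**Theorem 3 (Conditioning).** *For $2\le k\le N$,*
$$e^{N/(4k+2)}\le1+\kappa(N,k)\le2^{32N/k}.$$
*The upper bound holds for arbitrary finite state spaces.*

This is also a sensitivity analysis. Suppose that experiment $I$ uses its own filter $s_I$, with $\operatorname{osc}\log(s_I/s)\le\varepsilon$. Then exact data determine $\log s$ up to oscillation $2\kappa\varepsilon$. Conversely, by (1) and Lemma 2(a), a batch effect of size $e^{-N/(4k+2)}$ can make the selected distributions of the compensating pair identical.

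## 4 Algorithm: Rebalance

Before selection, an assignment $\sigma$ and its negation $-\sigma$ are equally frequent. Algorithm 1 looks for weights that restore this balance among the survivors.

> **Algorithm 1: Rebalance**
>
> **Input:** a distribution over target sets, a width $b$, a tolerance $\varepsilon\le1$, and a size $n$.
>
> **Step 1: Run the screen.** In each trial, independently, draw $I$ and assign uniform values to it.
>
> **Step 2: Measure imbalance.** For $1\le|J|\le b$ and $\sigma\in\{-1,1\}^J$, let $w_J=2^{-|J|}\Pr(J\subseteq I)$ and
> $$\hat F_{J,\sigma}(\lambda)=\frac1{nw_J}\sum_{\text{retained cells with }J\subseteq I,\ X_J=\sigma}e^{1-\lambda\cdot X}.$$
> Put $\hat\Delta(\lambda)=\max_{J,\sigma}|\hat F_{J,\sigma}(\lambda)-\hat F_{J,-\sigma}(\lambda)|$.
>
> **Step 3: Rebalance.** Return a minimizer $\hat\theta$ of $\hat\Delta$ over an $\varepsilon$-net of the unit $\ell_1$-ball with at most $(3/\varepsilon)^N$ points.

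Let $F_{J,\sigma}=\mathbb E\hat F_{J,\sigma}$, and define $\Delta$ from $F$ as $\hat\Delta$ is defined from $\hat F$.

**Lemma 3 (When does balance force correct weights?).** *Let $\|\lambda\|_1\le1$ and $g=\theta-\lambda$. Let $B$ be a set of consecutive variables in the true order. Let $J\subseteq B$ satisfy $1\le|J|\le b$, and suppose that $J\subseteq I$ implies $B\subseteq I$. Then*
$$\|g_J\|_1\le\|g_{\text{after }B}\|_1+4\Delta(\lambda).$$

**Theorem 4 (Soundness of Rebalance).** *Consider either of the following designs.*

*(i) The set $I$ is a uniform $k$-subset, and $1\le b\le\lceil k/2\rceil$. Put $K=2^{\lceil N/b\rceil}$ and $w=(k/4N)^b$.*

*(ii) The true order is cut into $m=\lceil N/k\rceil$ consecutive blocks of size at most $k$, the set $I$ is a uniformly chosen block, and $b=1$. Put $K=(k+1)^m$ and $w=1/(2m)$.*

*For $\delta\in(0,1]$, let $\varepsilon=\delta/(28K)$ and*
$$n\ge\frac{e^4}{2\varepsilon^2w^2}\log\big(8(9/\varepsilon)^N\big).$$
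*Then $\|\hat\theta-\theta\|_1\le\delta$ with probability at least $3/4$.*

Design (i) uses no knowledge of the graph. With the width chosen in Appendix B, it attains the exponent in Theorem 1.

## 5 Numerical illustration

We report no experiments. The table gives the order of $\log n_{\rm rec}$ implied by Theorems 1 and 2.

| Targets per cell | Unknown order | Known order |
|---|---|---|
| $k=O(1)$ | $N$ | $N$ |
| $k=N^{1/3}$ | $N^{2/3}$ | $N^{2/3}$, up to a factor $\log N$ |
| $k=N^{2/3}$ | $\sqrt{N\log N}$ | $N^{1/3}$, up to a factor $\log N$ |
| $k=0.99N$ | $\sqrt N$ | at most $\log N$ |

The bounds are already large at realistic dimensions. The screen analyzed by Luo et al. (2025) has 105 perturbed genes and 91,205 cells. For $N=105$, Theorem 2(a) requires more than $8\times10^{16}$ cells with single perturbations, and more than $8\times10^9$ with double perturbations. These are worst-case figures and make no claim about that dataset. They show that any guarantee at its size must rest on further assumptions.

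## 6 Conclusion and limitations

We determined the exponent of the number of cells needed to detect or undo log-linear post-treatment selection with a fixed screen. We also determined the exponent of the condition number for arbitrary positive filters. Larger perturbations reduce the sample exponent in proportion to $1/k$ until $k\approx\sqrt{N/\log N}$. From there up to $k=\rho N$, they gain only a factor of order $\sqrt{\log N}$ unless the causal order is known.

The upper bounds require hard interventions with known assignments and a filter on observed variables. Step 3 is an exhaustive search, and we claim no computational efficiency. Three questions remain open: matching sample bounds for filters with interactions, the factor $\log(k+1)$ between the exponents in Theorem 2, and whether adaptivity removes the square-root term when the order is unknown.

## A Definitions

Logarithms are natural. For distributions $P,Q$ on a finite set,
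$$\mathrm{TV}=\tfrac12\sum|P-Q|,\qquad\mathrm{KL}=\sum P\log\frac PQ,\qquad\chi^2=\sum\frac{(P-Q)^2}Q.$$
We use the following standard facts (Hoeffding, 1963; Tsybakov, 2009).

- We have $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$. TV is subadditive over independent trials, and KL obeys the chain rule.
- A test that is correct with probability $3/4$ under both $P$ and $Q$ requires $\mathrm{TV}\ge1/2$.
- If $Y$ lies in an interval of length $\ell$, then $\mathbb Ee^{tY}\le e^{t\mathbb EY+t^2\ell^2/8}$ (Hoeffding's lemma). An average of $n$ independent copies deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2/\ell^2}$.

The net in Step 3 exists by the usual volume comparison.

## B Proofs of main results

### Proof of Lemma 1

The distribution $\nu_j$ exists and is unique because $e^{-\beta_j}<e^{\beta_ja_j}<e^{\beta_j}$. Its defining equation says that $\nu'_j$ sums to one.

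Let $\xi_1,\dots,\xi_N$ be independent and uniform on $[0,1]$. Put $U_j=1$ exactly when $\xi_j\le\nu_j(1)$. By induction, $y_{j-1}$ is a function of $(X_{<j},\xi_{<j})$ that does not depend on the target set. Hence $U_j=f_j(X_{<j},\xi)$ defines structural equations. The same holds for $M'$.

Let $\bar\nu_j,\bar\nu'_j$ be the two means. We have $\sum_u\nu_j(u)e^{\beta_ju}=e^{\beta_ja_j}$ and $\sum_u\nu'_j(u)e^{-\beta_ju}=e^{-\beta_ja_j}$. Jensen's inequality and Hoeffding's lemma give
$$a_j-\beta_j/2\le\bar\nu_j\le a_j\le\bar\nu_j'\le a_j+\beta_j/2.\tag{2}$$
Both means therefore lie in $[-5/8,5/8]$, which gives the bound $3/16$.

In a given trial, the sequence $u$ of natural values determines $x$ and all debts. Since $y_N=\sum_j\beta_j(a_j+x_j-u_j)$,
$$P'(u)=P(u)\,e^{\sum_j\beta_j(u_j-a_j)}=P(u)\,e^{\beta\cdot x-y_N}.$$
Thus $P(u)s_\beta(x)=P'(u)e^{-1}e^{y_N}$. Summing over the sequences $u$ that produce $x$ proves (1). ∎

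### Proof of Lemma 2

Put $z_0=0$, $z_j=y_j/\beta_j$ and $D_j=X_j-U_j$. Then
$$z_j=(1+\gamma)z_{j-1}-\tfrac12\operatorname{sgn}(z_{j-1})+D_j,\tag{3}$$
where $|D_j|\le2$, and $D_j=0$ unless $j$ is a target.

**(a)** If $\gamma|z|\le\frac12$, then $|(1+\gamma)z-\frac12\operatorname{sgn}z|\le\max(|z|,\frac12)$. Since $\gamma(2k+\frac12)=\frac12$, induction gives $|z_j|\le\frac12+2|I\cap[j]|$. Therefore
$$|y_N|\le(2k+\tfrac12)\beta_N=\tfrac12(1+\gamma)^{-N}.$$

**(b)** *Parameters.* Put $p=k/N$ and $\alpha=(1-\rho)/8$. Let $t=\frac12\log(1/p)$ if $p\le e^{-4}$, and let $t=\alpha$ otherwise. In both cases, for $N\geq2$,
$$\max\{\alpha,\tfrac\alpha4\log(1/p)\}\le t\le\log N .$$
Set $\gamma=\sqrt{t/N}$ and $R=\alpha/\gamma$. For $N$ large in terms of $\rho$, we have $1/N\le\gamma\le\alpha/12$, and so $R\ge12$.

*Drift.* First suppose that each position is a target independently with probability $q=r/N\le p$, and that targets receive uniform values. Condition on the history before step $j$, and suppose that $3\le|z_{j-1}|\le R$. By (3), the sign cannot change in this step. The increment $H=|z_j|-|z_{j-1}|$ therefore satisfies
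$$H=\gamma|z_{j-1}|-\tfrac12+\tilde D\le\alpha-\tfrac12+\tilde D,\qquad\tilde D=\operatorname{sgn}(z_{j-1})D_j .$$
We claim that $\mathbb E'e^{tH}\le1$.

- If $p\le e^{-4}$, then $t\ge2$ and $\mathbb E'e^{t\tilde D}\le1+qe^{2t}\le2$. Since $\alpha\le1/8$, we get $\mathbb E'e^{tH}\le2e^{-3t/8}<1$.
- Otherwise $t=\alpha$. Assigned values have mean zero, so (2) gives $\mathbb E'\tilde D\le q|\bar\nu_j'|\le\rho/2+\gamma/2$. Since $\rho/2=\frac12-4\alpha$, we get $\mathbb E'H\le-2\alpha$. The increment lies in an interval of length 4, so Hoeffding's lemma gives $\mathbb E'e^{tH}\le e^{-2\alpha t+2t^2}=1$.

*Escape probability.* Let $T$ be the first time at which $|z_j|>R$, and let $W_j=e^{t|z_{\min(j,T)}|}$. If $|z_{j-1}|<3$, then $|z_j|\le6$ by (3). Together with the claim, this gives $\mathbb E'W_j\le\mathbb E'W_{j-1}+e^{6t}$. By Markov's inequality,
$$P'(T\le N)\le(N+1)e^{-t(R-6)}\le(N+1)e^{-\alpha\sqrt{Nt}/2}.$$

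*Exactly $r$ targets.* The value $r$ is a mode of the binomial distribution with parameters $N$ and $r/N$, so it has probability at least $1/(N+1)$. Conditioning on it produces a uniform $r$-set and multiplies the last bound by at most $N+1$.

If $T>N$, then $|y_N|\le R\beta_N=\alpha(1+\gamma)^{-N}\le\alpha e^{-\sqrt{Nt}/2}$. In every case $|y_N|\le\frac52\|\beta\|_1\le\frac52$. Hence
$$\mathbb E'|y_N|\le3(N+1)^2e^{-\alpha\sqrt{Nt}/2}\le e^{-\alpha\sqrt{Nt}/4}.$$
The last step holds for large $N$ because $t\ge\alpha$. This proves (b) with $c=\alpha^{3/2}/8$. ∎

### Proof of Lemma 3

Since $s_\theta(x)e^{1-\lambda\cdot x}=e^{g\cdot x}$,
$$F_{J,\sigma}(\lambda)=\mathbb E\big[e^{g\cdot X}\mid J\subseteq I,\ X_J=\sigma\big],\tag{4}$$
where the expectation is taken before selection.

Let $V$ consist of $B\setminus J$ and the variables before $B$. Given $J\subseteq I$, all of $B$ is randomized. Thus $X_V$ is a function of $I$, $\xi$ and the values assigned outside $J$. It follows that
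$$A=\mathbb E\big[e^{g_V\cdot X_V}\mid J\subseteq I,\ X_J=\sigma\big]$$
does not depend on $\sigma$. Also $A\ge e^{-2}$, because $\|g\|_1\le2$.

Write $a=\|g_J\|_1$ and $G=\|g_{\text{after }B}\|_1$. We may assume $a>G$. Choose $\sigma$ with $g_J\cdot\sigma=a$. Then (4) gives $F_{J,\sigma}\ge Ae^{a-G}$ and $F_{J,-\sigma}\le Ae^{G-a}$. Therefore
$$\Delta(\lambda)\ge2A\sinh(a-G)\ge2e^{-2}(a-G)\ge(a-G)/4.\qquad∎$$

### Proof of Theorem 4

**Population bound.** In design (i), cut the true order into $m=\lceil N/b\rceil$ consecutive blocks of size at most $b$. These blocks are used only in the analysis. In design (ii), use the given blocks. Let $G_\ell$ be the $\ell_1$-norm of $g=\theta-\lambda$ after block $\ell$. Thus $G_m=0$ and $G_0=\|g\|_1$.

In design (i), Lemma 3 with $J=B$ gives
$$G_{\ell-1}+4\Delta\le2(G_\ell+4\Delta).$$
In design (ii), applying it to each singleton of the block gives the same inequality with $k+1$ in place of 2. In both cases,
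$$\|\theta-\lambda\|_1\le4K\Delta(\lambda).\tag{5}$$

**Sampling error.** In design (i), $|J|\le\lceil k/2\rceil$ implies
$$w_J=2^{-|J|}\prod_{i=0}^{|J|-1}\frac{k-i}{N-i}\ge\Big(\frac k{4N}\Big)^{|J|}\ge w.$$
In design (ii), $w_J=w$. Each $\hat F_{J,\sigma}(\lambda)$ is thus an average of $n$ independent variables in $[0,e^2/w]$.

There are at most $3^N$ pairs $(J,\sigma)$ and $(3/\varepsilon)^N$ net points. By Hoeffding's inequality and a union bound, with probability at least $3/4$ all these averages are within $\varepsilon$ of their means. Then $|\hat\Delta-\Delta|\le2\varepsilon$ on the net.

Some net point $\lambda_0$ has $\|\theta-\lambda_0\|_1\le\varepsilon$. By (4), $\Delta(\lambda_0)\le e^\varepsilon-e^{-\varepsilon}\le3\varepsilon$. Hence $\Delta(\hat\theta)\le7\varepsilon$, and (5) gives $\|\hat\theta-\theta\|_1\le28K\varepsilon=\delta$. ∎

### Proof of Theorem 2

**(a)** Take the compensating pair with $\gamma=1/(4k+1)$. Since $\gamma N\ge1$, we have $(1+\gamma)^N\ge2$. Thus $\|\beta\|_1\ge\frac12$, and $y_*=\frac12(1+\gamma)^{-N}$ is at most $\frac14$.

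By (1) and Lemma 2(a), the likelihood ratio of each retained outcome lies in $[e^{-y_*},e^{y_*}]$. Under $M'$ a cell is retained with probability $e^{-1}$. The two probabilities of "lost" therefore differ by at most $e^{-1}(e^{y_*}-1)$. For every trial,
$$\mathrm{KL}\le\chi^2\le(e^{y_*}-1)^2\Big(e^{-1}+\frac{e^{-2}}{1-e^{-1}}\Big)=\frac{(e^{y_*}-1)^2}{e-1}\le y_*^2 .$$
By the chain rule, the divergence for an adaptive screen is at most $ny_*^2$. Detection requires a divergence of at least $1/2$, so $n\ge2(1+\gamma)^{2N}$. Finally, $\log(1+\gamma)\ge\gamma/(1+\gamma)=1/(4k+2)$.

**(b)** Apply Theorem 4(ii) with $\delta=1/5$. ∎

### Proof of Theorem 1

**Upper bound.** Put $L=\log(4N/k)$. Apply Theorem 4(i) with $\delta=1/5$ and
$$b=\min\big\{\lceil k/2\rceil,\ \lceil\sqrt{N/L}\,\rceil\big\}.$$
This gives
$$\log n=O(N/b+bL+\log N)=O\big(N/k+\sqrt{NL}\,\big).$$
Since $k\le\rho N$, the ratio $L/\log(N/k)$ is bounded in terms of $\rho$.

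**Lower bound.** Take $\gamma$ from Lemma 2(b). Since $\gamma N\ge1$, we have $\|\beta\|_1\ge1/2$. For a permutation $\pi$ and signs $\omega\in\{-1,1\}^N$, relabel the compensating pair so that $\omega_jX_{\pi(j)}$ plays the role of its $j$-th variable. One system then has $\theta_{\pi(j)}=\omega_j\beta_j$, and the other has $\theta=0$.

Consider one trial. The discrepancy on "lost" is at most the sum of the discrepancies on retained outcomes. By (1) and $|y_N|\le5/2$,
$$\mathrm{TV}\le e^{-1}\,\mathbb E'|e^{y_N}-1|\le2\,\mathbb E'|y_N| .$$

Now draw $(\pi,\omega)$ uniformly and independently of the screen. In the coordinates of Definition 3, any given intervention becomes a uniform $|I|$-set with uniform values. By Lemma 2(b), the average distance for one trial is at most $2e^{-c\sqrt{N\log(N/k)}}$.

Given $(\pi,\omega)$ and the list of interventions, the trials are independent. Detection requires the distance between the two distributions of the whole screen to be at least $1/2$ for every $(\pi,\omega)$. Subadditivity and averaging yield
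$$n\ge\tfrac14\,e^{c\sqrt{N\log(N/k)}}.$$

If $N\ge4k+1$, Theorem 2(a) also gives $\log n\ge N/(3k)$. Otherwise $N/k\le4$, and the square-root term dominates for large $N$. The larger of the two bounds proves the claim. ∎

### Proof of Theorem 3

**Lower bound.** Take the compensating pair with $\gamma=1/(4k+1)$. Its distributions are positive by Lemma 1. By (1) and Lemma 2(a), $\operatorname{osc}\log(p_I/p_I')\le(1+\gamma)^{-N}$ whenever $|I|\le k$. On the other hand,
$$\operatorname{osc}\log(s_\beta/s_0)=2\big(1-(1+\gamma)^{-N}\big).$$
Thus $\kappa\ge2((1+\gamma)^N-1)$, and $1+\kappa\ge(1+\gamma)^N\ge e^{N/(4k+2)}$.

**Upper bound.** Let $g=\log(s/s')$ and $2\varepsilon=\max_{|I|\le k}\operatorname{osc}\log(p_I/p_I')$. All norms below are supremum norms.

*Decomposition.* Cut the order of $M$ into consecutive blocks $B_1,\dots,B_m$, and that of $M'$ into $B_1',\dots,B_m'$, all of size at most $\lfloor k/2\rfloor$. We can take $m=\lceil N/\lfloor k/2\rfloor\rceil\le4N/k$.

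For $0\le i\le m$, let $E_i$ average a function uniformly over the coordinates outside $B_{\le i}$. Define $E_j'$ in the same way from the second order. These operators are commuting projections of norm one, and $E_iE_{i-1}=E_{i-1}$. Put
$$R_{i,j}=(1-E_i)(1-E_j')g .$$
Then $R_{i,j}=0$ if $i=m$ or $j=m$, and $R_{0,0}$ is $g$ minus its mean.

Fix $1\le i,j\le m$, and define the projection $\Pi=(E_i-E_{i-1})(E_j'-E_{j-1}')$. Put
$$u=E_{i-1}g,\quad v=E_{j-1}'(g-u),\quad h=\Pi g,\quad Z=R_{i,j-1}+R_{i-1,j}-R_{i,j}.$$
Expanding the products gives
$$R_{i-1,j-1}=h+Z,\qquad g=u+v+h+Z .$$
The function $u$ depends only on $B_{<i}$, and $v$ only on $B'_{<j}$. The function $h$ depends only on $A=B_{\le i}\cap B'_{\le j}$.

*One experiment bounds $h$.* Take $I=B_i\cup B_j'$, which has size at most $k$. By the definition of $\varepsilon$, there are a constant $C>0$ and a function $\zeta_0$ with $\|\zeta_0\|\le\varepsilon$ such that
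$$P_I'e^{-v}=C\,P_Ie^{u}\,e^{h+Z+\zeta_0}.$$
Let $Q$ and $Q'$ be the sums of $P_Ie^u$ and $P_I'e^{-v}$ over the coordinates outside $A$. Since $h$ depends only on $A$,
$$Q'=C\,Q\,e^{h+\zeta},\qquad\|\zeta\|\le\varepsilon+\|Z\|.\tag{6}$$

Under $P_I$, the block $B_i$ is uniform and independent of $B_{<i}$. Summing $P_Ie^u$ first over the blocks after $B_i$ therefore leaves a function of $B_{<i}$ alone. So $Q$ depends only on $B_{<i}$, and $\Pi\log Q=0$. The same argument in $M'$ gives $\Pi\log Q'=0$.

Taking logarithms in (6) and applying $\Pi$ yields $h=-\Pi\zeta$. Since $\Pi$ has norm at most 4, we obtain $\|h\|\le4(\varepsilon+\|Z\|)$. Hence
$$\|R_{i-1,j-1}\|\le4\varepsilon+5\big(\|R_{i,j-1}\|+\|R_{i-1,j}\|+\|R_{i,j}\|\big).$$

*Induction.* Let $r_\ell=\max\{\|R_{i,j}\|:i+j\ge2m-\ell\}$. Then $r_1=0$ and $r_\ell\le4\varepsilon+15r_{\ell-1}$, so $r_\ell\le16^{\ell-1}\varepsilon$. Therefore
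$$\operatorname{osc}g\le2\|R_{0,0}\|\le16^{2m-1}\cdot2\varepsilon .$$
This gives $1+\kappa\le16^{2m}\le2^{32N/k}$. The argument did not use that the variables are binary. ∎

## C Related work

**When selection and interventions are both involved.** The model and the motivation come from Luo et al. (2025). The closest other works are Hou et al. (2026) and Carey et al. (2025). Both also allow selection on latent variables, and the former allows soft interventions. Dai et al. (2025) treat selection that precedes the intervention. To our knowledge, none of these gives minimax sample sizes or stability bounds for the filter.

**When the goal is to recover the population.** Bareinboim and Pearl (2012) give graphical conditions for recovery from selection bias. Evans and Didelez (2015) obtain generic identification from constraints on the unselected distribution. Our balance equations are constraints of this kind. They are also instrumental moment equations in the sense of d'Haultfœuille (2010) and Wang et al. (2014), with the assignment as the instrument. What we add is their rate under acyclicity and the proof that no fixed screen has a better exponent.

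**Design and stability without selection.** Eberhardt et al. (2005) and Hyttinen et al. (2013) count the experiments of bounded size needed to learn a graph. Schulman and Srivastava (2016) studied condition numbers for causal identification under relative errors, and showed that an identifiable effect in a known graph can be extremely ill-conditioned. Definition 4 follows their viewpoint.

**Techniques.** Geometric weights that let later bits correct earlier errors are the principle of the $\beta$-encoders of Daubechies et al. (2006). Definition 3 turns this principle into a pair of positive causal models. The escape estimate in Lemma 2(b) is a drift argument in the style of Hajek (1982).
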